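# Maximum likelihood of evolutionary trees: hardness and approximation from one inequality

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** Chor and Tuller proved that maximum likelihood (ML) tree reconstruction is NP-hard under a molecular clock, that the log-likelihood is NP-hard to approximate within 1.00175, and that on sparse inputs it can be approximated as well as parsimony can. Their proofs rest on a long analysis of tree modifications. Roch's shorter hardness proof gives an unspecified constant, and treats neither the clock nor sparse inputs.

**Results:** We derive all three results from one inequality with a two-step proof: a tree with parsimony score $P$ on sequences of length $k$ has likelihood at most $(2P/k)^P$, whatever its size and edge lengths. (1) ML under a molecular clock is NP-hard. (2) With or without a clock, approximating the log-likelihood within any factor below $571/570>1.00175$ is NP-hard. (3) On sparse inputs, a parsimony algorithm with ratio $A$ yields a log-likelihood algorithm with ratio $A+o(1)$, with no optimization of edge lengths.

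## 1 INTRODUCTION

Evolutionary trees are commonly inferred from aligned sequences by one of two criteria. Maximum parsimony (MP) prefers the tree that needs the fewest substitutions. Maximum likelihood (ML) prefers the tree and edge lengths that make the data most probable (Felsenstein, 1981). MP is NP-hard by a short reduction from vertex cover (Day *et al.*, 1986). For ML, the obstacle is to bound the likelihood from above. It is a sum over all ancestral sequences, and the bound must hold for all edge lengths.

The hardness of ML was established independently by Chor and Tuller (2005a) and by Roch (2006). Chor and Tuller transform an optimal tree step by step into a canonical one, and control the loss in likelihood at each step. On this analysis they built the three results reproved here (Chor and Tuller, 2005b).

Roch's proof is the simplest that we know of, and the closest to ours. Tuffley and Steel (1997) had shown that ML agrees with MP once exponentially many constant sites are appended to the data. Roch showed that polynomially many give approximate agreement, which suffices because MP is hard to approximate. He first proves that in a tree of high likelihood all edge probabilities lie below a threshold. He then bounds the sum over ancestral states by a binomial series, and finally absorbs the factors that depend on the size of the tree in an asymptotic estimate.

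We keep the padding idea of Tuffley, Steel and Roch, and replace the analysis of the likelihood. The entire weighted tree is summarized by one number, the probability $\theta$ that at a given site some edge redraws its state. A site that needs $\ell$ substitutions has likelihood at most $\theta^\ell$, and a constant site has likelihood at most $1-\theta/2$. Multiplying over the sites gives the bound $(2P/k)^P$. No individual edge probability is estimated, no sum over ancestral states is estimated, and the size of the tree never appears.

The two hardness results then follow together, from a single gap between clock trees and arbitrary trees (Theorem 3.6). The only outside theorem behind this gap is the hardness of vertex cover from which Chor and Tuller also start. For sparse inputs, we apply the same inequality to small edge-disjoint subtrees. This gives the approximation algorithm under a weaker sparseness condition, and also shows that the padding can be removed.

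## 2 MODEL, DEFINITIONS AND NOTATIONS

Fix the number of states $c\ge2$, and identify the states with $\mathbb Z_c$. The case $c=2$ is the two-state model of Neyman (1971), and $c=4$ is the model of Jukes and Cantor (1969). An input $S$ consists of $n$ strings of length $k\ge 2$. We write $\log$ for the logarithm to base 2, and put $0^0=1$.

DEFINITION 2.1. [*Trees and parsimony*] *A tree for $S$ is a tree $T$ whose leaves are in bijection with the strings of $S$. A labelling extends this assignment of strings to all vertices. Its score is $\sum_e d_e$, where $d_e$ is the Hamming distance between the labels at the ends of the edge $e$. The least score on $T$ is $\mathrm{pars}(S,T)$, and $\mathrm{pars}(S)=\min_T\mathrm{pars}(S,T)$.*

Sites can be labelled separately, so $\mathrm{pars}(S,T)=\sum_i\ell_i$, where $\ell_i$ is the least number of changes needed on $T$ at site $i$. A site is *constant* if all the strings agree there, that is, if $\ell_i=0$. Labelling every internal vertex by $0^k$ shows that

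$$\mathrm{pars}(S,T)\le\text{the number of non-zero characters in }S.\tag{1}$$

DEFINITION 2.2. [*Likelihood*] *Given edge probabilities $0\le p_e\le1-1/c$, the likelihood is*

$$L(S|T,\mathbf p)=\sum_{\text{labellings}}\ \prod_e\Big(\frac{p_e}{c-1}\Big)^{d_e}(1-p_e)^{k-d_e}.\tag{2}$$

*The cost of $(T,\mathbf p)$ is $-\log L(S|T,\mathbf p)$, and $\mathrm{opt}(S)$ is the least cost over all $T$ and $\mathbf p$.*

For $c=2$ this is the likelihood used by Chor and Tuller and by Roch. Approximation ratios refer to the cost.

Put $r_e=p_e/(1-1/c)$. The *length* of $e$ is $-(1-1/c)\ln(1-r_e)$. Lengths add along paths, so vertices of degree two can be inserted or suppressed without changing the likelihood, and we allow them. Likewise, any tree can be made binary by inserting edges of length zero. A *clock tree* has an internal vertex at the same distance from all the leaves. We write $\mathrm{opt}_{MC}(S)$ for the optimal cost among clock trees.

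We use the standard random cluster description of the model (see, e.g., Evans *et al.*, 2000). At each site, declare each edge $e$ *active* with probability $r_e$, independently. Start from a leaf, in its observed state, and move through the tree. An inactive edge copies the state. An active edge adds to it an independent uniform element of $\mathbb Z_c$, possibly 0. Each particular change across $e$ then has probability $r_e/c=p_e/(c-1)$, as in (2). Hence

$$L(S|T,\mathbf p)=\prod_{i=1}^kL_i,$$

where $L_i$ is the probability that the differences between the states of the leaves are those observed at site $i$. It does not depend on the starting leaf.

Our reduction uses the strings of Day *et al.* (1986). We identify a string of zeros and ones with the set of positions of its ones.

DEFINITION 2.3. *Let $G$ be a graph on the vertices $1,\dots,v$, and let $k\ge v$. The input $S_k(G)$ consists of the following strings of length $k$: the set $\emptyset$, and the set $\{i,j\}$ for every edge $ij$ of $G$.*

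Throughout, $m$ is the number of edges of $G$ and $\tau$ is the size of its smallest vertex cover. We ignore the trivial graphs with $\tau<2$.

THEOREM 2.4. [Berman and Karpinski, 1999] *For every fixed $0<\delta<1/2$, given a graph with $284s$ vertices and maximum degree 3, it is NP-hard to distinguish $\tau\le(144+\delta)s$ from $\tau\ge(145-\delta)s$.*

Such a graph has $m\le426s$.

## 3 RESULTS

### 3.1 Likelihood and parsimony

The first lemma is the inequality on which all the results rest.

LEMMA 3.1. *Let $P=\mathrm{pars}(S,T)$. For all edge probabilities $\mathbf p$,*

$$L(S|T,\mathbf p)\le(2P/k)^P.$$

PROOF. Since $L\le1$, we may assume that $0<P<k$. Let $\theta$ be the probability that at least one edge is active at a given site.

*Every site has $L_i\le\theta^{\ell_i}$.* Producing site $i$ takes at least $\ell_i$ active edges. Inspect the edges in a fixed order. Whatever has been seen so far, the probability of finding a further active edge is at most $\theta$. So we find $\ell_i$ of them with probability at most $\theta^{\ell_i}$.

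*Every constant site has $L_i\le1-\theta/2$.* Condition on any non-empty set of active edges, and take two leaves separated by one of them. The difference between their states is uniform, so they disagree with probability at least $1/2$.

At least $k-P$ sites are constant, so $L\le\theta^P(1-\theta/2)^{k-P}$. On $[0,2]$ this function of $\theta$ is largest at $\theta=2P/k$, where it is at most $(2P/k)^P$. ∎

The first step is an elementary case of the inequality of van den Berg and Kesten (1985). For a bound in the other direction we keep one term of (2), as Tuffley and Steel (1997) do.

LEMMA 3.2. *Suppose $T$ has a labelling of score $P$. Let $p_e=1/k$ on a set of $h$ edges that includes all those with $d_e>0$, and let $p_e=0$ elsewhere. Then the cost is at most $P\log(ck)+2h$.*

PROOF. The term of this labelling in (2) is at least $(ck)^{-P}(1-1/k)^{kh}$, and $(1-1/k)^k\ge1/4$. ∎

### 3.2 Molecular clock

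We now show that for long strings $S_k(G)$, a clock tree is nearly optimal among all trees. The link between parsimony and vertex cover is due to Day *et al.* (1986). We include a direct proof.

LEMMA 3.3. $\mathrm{pars}(S_k(G))\ge m+\tau$.

PROOF. Take a labelled tree of score $P$. Changing every non-zero state to 1 does not raise the score, so we may assume that the labels are sets. Replace each edge by a shortest path in the cube $\{0,1\}^k$. The union of these paths is connected and has at most $P$ edges. Take a spanning tree of it, rooted at $\emptyset$. This tree has at most $P$ non-root nodes, and $m$ of them are the edges of $G$. So at most $P-m$ of its nodes have size 1 or size at least 3.

For each node of size 1, select its element. For each node of size at least 3, select the element in which it differs from its parent. Given an edge $ij$ of $G$, let $Y$ be the first node containing both $i$ and $j$ on the path from $\emptyset$ to $\{i,j\}$. Its parent is $Y\setminus\{i\}$ or $Y\setminus\{j\}$. If $|Y|\ge3$, then $Y$ selects $i$ or $j$. If $|Y|=2$, then its parent does. Thus the selected elements cover every edge, and $\tau\le P-m$. ∎

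LEMMA 3.4. *For $S=S_k(G)$,*

$$(m+\tau)\log\frac{k}{4m}\ \le\ \mathrm{opt}(S)\ \le\ \mathrm{opt}_{MC}(S)\ \le\ (m+\tau)\log(16ck).$$

PROOF. For the first inequality we may assume that $k\ge4m$. Every tree has $m+\tau\le\mathrm{pars}(S,T)\le2m$, by Lemma 3.3 and (1). Lemma 3.1 therefore gives

$$-\log L(S|T,\mathbf p)\ \ge\ \mathrm{pars}(S,T)\log\frac k{4m}\ \ge\ (m+\tau)\log\frac k{4m}.\tag{3}$$

The second inequality is immediate. For the third we use essentially the clock tree of Chor and Tuller (2005b). Let $C$ be a smallest cover. The root is labelled $\emptyset$ and has a child $\{i\}$ for each $i\in C$. Hang each leaf $\{i,j\}$ below one of its endpoints in $C$. As $C$ is smallest, every child receives a leaf. Join the leaf $\emptyset$ to the root by a path of two edges, whose middle vertex is also labelled $\emptyset$.

Set $p_e=1/k$ on every edge. All leaves are at depth two, so this is a clock tree. It has score $m+\tau$ and $m+\tau+2\le2(m+\tau)$ edges. By Lemma 3.2 its cost is at most $(m+\tau)(\log(ck)+4)$. ∎

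### 3.3 Hardness of approximating ML

When $k$ is a large fixed power of the size of $G$, the two logarithms in Lemma 3.4 have ratio close to 1. The gap in $\tau$ then becomes a gap in cost.

DEFINITION 3.5. *The gap problem with ratio $\rho\ge1$.*

*Input: A set of strings $S$ and a rational number $D>0$.*

*Question: Is $\mathrm{opt}_{MC}(S)\le D$, or is $\mathrm{opt}(S)>\rho D$? One of the two is promised to hold.*

THEOREM 3.6. *The gap problem is NP-hard for every fixed $1\le\rho<571/570$. Consequently, ML under a molecular clock is NP-hard, and approximating the maximum log-likelihood within $\rho$ is NP-hard both with and without a clock. In particular, this holds for $\rho=1.00175$.*

PROOF. Fix a large integer $a$ and a small rational $0<\delta<1/2$ such that

$$\frac{a-1}{a+1}\cdot\frac{571-\delta}{570+\delta}>\rho.$$

Given $G$ as in Theorem 2.4, let $t$ be the least power of two with $t\ge\max(284s,\,4m,\,16c)$. Put

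$$k=t^a,\qquad S=S_k(G),\qquad D=(a+1)\big(m+(144+\delta)s\big)\log t.$$

This takes polynomial time. By Lemma 3.4,

$$(a-1)(m+\tau)\log t\ \le\ \mathrm{opt}(S)\ \le\ \mathrm{opt}_{MC}(S)\ \le\ (a+1)(m+\tau)\log t.$$

If $\tau\le(144+\delta)s$, then $\mathrm{opt}_{MC}(S)\le D$. If $\tau\ge(145-\delta)s$, then, since $m\le426s$,

$$\frac{\mathrm{opt}(S)}{D}\ \ge\ \frac{a-1}{a+1}\cdot\frac{m+(145-\delta)s}{m+(144+\delta)s}\ \ge\ \frac{a-1}{a+1}\cdot\frac{571-\delta}{570+\delta}\ >\ \rho.$$

Both optima are at most $D$ in the first case, and both exceed $\rho D$ in the second. So a $\rho$-approximation of either one tells the cases apart. ∎

It is just as hard to find only the topology $T$ of an optimal or $\rho$-approximate solution. In the first case above, (3) forces $\mathrm{pars}(S,T)<m+(145-\delta)s$. In the second case, Lemma 3.3 forbids this. The parsimony score of a given tree can be computed in polynomial time (Fitch, 1971; Hartigan, 1973).

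### 3.4 Approximation for sparse inputs

A sparse input may have no constant sites, but any small group of its strings has many. We therefore apply Lemma 3.1 to small subtrees. Cutting a tree into small pieces is familiar from Steiner tree approximation (Borchers and Du, 1997), and it underlies the uprooting argument of Chor and Tuller. Here the pieces are left in place, and independence replaces the analysis of likelihood losses.

DEFINITION 3.7. *Let $f\ge1$ be an integer. An input is $f$-sparse if there is a state, which by symmetry we take to be 0, such that each string has at most $f$ characters different from it.*

We will need only $f=k^{o(1)}$. Chor and Tuller (2005b) assume at most $f_1$ non-zero characters per string and at most $f_2$ per site, with $f_1^2f_2^5=o(\log k)$. Their condition implies ours. The strings in the proof of Theorem 3.6 have $f_1=2$ and $f_2=3$, so both hardness results hold for inputs that are sparse in their sense.

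LEMMA 3.8. *Let $S$ be $f$-sparse, and let $B$ be an integer with $2f\le B\le k/(4f)$. Then*

$$\mathrm{opt}(S)\ \ge\ \Big(1-\frac{2f}B\Big)\,\mathrm{pars}(S)\,\log\frac k{4Bf}.$$

PROOF. Deleting a repeated string leaves $\mathrm{pars}(S)$ unchanged and cannot lower the likelihood. We may therefore assume that the $n$ strings are distinct. Then $\mathrm{pars}(S)\ge n-1$, because in any labelling the edges with $d_e>0$ separate all the leaves.

Take any weighted tree $(T,\mathbf p)$, and make it rooted and binary. While at least $2B$ strings remain, take a lowest vertex with at least $B$ remaining strings below it, and cut off its subtree. These strings form a block. There are fewer than $2B$ of them, since each child has fewer than $B$. The strings left at the end form a last, non-empty block. We obtain blocks $S_1,\dots,S_b$, each of size less than $2B$, with

$$(b-1)B\le n-1\le\mathrm{pars}(S).$$

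The minimal subtrees $T_j$ of $T$ that span the blocks $S_j$ are edge-disjoint. The differences between the leaves of $T_j$ depend only on what happens on its own edges. Hence they are independent for different $j$, and

$$L(S|T,\mathbf p)\le\prod_jL(S_j|T_j,\mathbf p).$$

By (1), $\mathrm{pars}(S_j)\le\mathrm{pars}(S_j,T_j)\le2Bf$. Applying Lemma 3.1 to each block gives

$$-\log L(S|T,\mathbf p)\ \ge\ \sum_j\mathrm{pars}(S_j)\,\log\frac k{4Bf}.$$

Finally, join most parsimonious trees for the blocks by $b-1$ new edges between input strings. A string that ceases to be a leaf gets a pendant copy, at no charge. Each joining edge has $d_e\le2f$, so

$$\sum_j\mathrm{pars}(S_j)\ \ge\ \mathrm{pars}(S)-2f(b-1)\ \ge\ \Big(1-\frac{2f}B\Big)\mathrm{pars}(S).\qquad∎$$

Given a polynomial time algorithm that approximates parsimony within a constant ratio $A$, we proceed as follows.

1. Run that algorithm, and compute a most parsimonious labelling of its tree.
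2. Set $p_e=1/k$ on the edges with $d_e>0$, and $p_e=0$ on the others.

THEOREM 3.9. *Let $f=k^{o(1)}$. As $k\to\infty$, uniformly over $f$-sparse inputs,*

$$\mathrm{opt}(S)=(1+o(1))\,\mathrm{pars}(S)\log k,$$

*and the algorithm above returns a weighted tree of cost at most $(A+o(1))\,\mathrm{opt}(S)$.*

PROOF. Take $B=f\lceil\log k\rceil$. Then $2f/B\to0$ and $4Bf=k^{o(1)}$, so Lemma 3.8 gives $\mathrm{opt}(S)\ge(1-o(1))\,\mathrm{pars}(S)\log k$.

A labelling of score $P$ has at most $P$ edges with $d_e>0$. By Lemma 3.2, step 2 turns it into a tree of cost at most $P\log(4ck)=(1+o(1))P\log k$. Taking $P=\mathrm{pars}(S)$ proves the first claim, and taking $P\le A\cdot\mathrm{pars}(S)$ proves the second. ∎

For example, a minimum spanning tree of the strings gives $A=2$.

Chor and Tuller (2005b, Theorem 3.8) also state their gap with explicit thresholds in terms of the string length. Theorem 3.9 recovers this form, with no padding.

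COROLLARY 3.10. *For every sufficiently small fixed $\varepsilon>0$, it is NP-hard to distinguish*

$$\mathrm{opt}_{MC}(S)<(1+\varepsilon)\Big(\frac32+\frac{144}{284}\Big)k\log k\quad\text{from}\quad\mathrm{opt}(S)>(1-\varepsilon)\Big(\frac32+\frac{145}{284}\Big)k\log k.$$

PROOF. Take $G$ as in Theorem 2.4, with $\delta=\varepsilon$. Add a disjoint graph on $O(\sqrt s)$ vertices so that the union $G'$ has exactly $426s$ edges. Then $G'$ has $k=284s+O(\sqrt s)$ vertices and cover number $\tau+O(\sqrt s)$. The input $S=S_k(G')$ is 2-sparse. By Theorem 3.9, Lemma 3.3 and the upper bound of Lemma 3.4, both optima equal

$$(1+o(1))(426s+\tau)\log k=(1+o(1))\Big(\frac32+\frac{\tau}{284s}\Big)k\log k.$$

For large $s$, the two cases of Theorem 2.4 give the two stated inequalities. ∎

Here $n=(3/2+o(1))k$, so $k\log k$ may be replaced by $\frac23n\log n$ in both thresholds, as in their Claim 3.9. Some authors include in (2) a factor $c^{-k}$ for a uniform root sequence. This adds only $k\log c=o(k\log k)$ to the cost, so Corollary 3.10 gives the same hardness ratio under that convention.

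## 4 DISCUSSION AND CONCLUSION

The hardness of ML, with or without a clock, comes from a conflict over one parameter. Each substitution in the data contributes a factor of at most $\theta$ to the likelihood, while each constant site contributes at most $1-\theta/2$. With many constant sites, no choice of edge lengths pays much less than $\log k$ per substitution. A tree of depth two with equal edge lengths already pays about that much, so imposing a clock changes little. For sparse inputs the same conflict occurs inside every small subtree.

The constant $571/570$ is inherited from Theorem 2.4, and any larger hard gap for $m+\tau$ transfers to ML through Lemma 3.4. Like the earlier proofs, ours uses a hardness of approximation result even to show that exact ML is hard. It would be interesting to have an equally short reduction that avoids this.

Two questions raised by Chor and Tuller, on general inputs and on optimizing the edge lengths of a given tree, are addressed in a recent preprint of Foroughmand-Araabi and Goliaei (2026). It reports a constant factor approximation for the former and an approximation scheme for the latter. The distance between that constant factor and the hardness ratio remains large.

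## REFERENCES

- Berman,P. and Karpinski,M. (1999) On some tighter inapproximability results. In *Proceedings of the 26th ICALP*, pp. 200–209.
- Borchers,A. and Du,D.-Z. (1997) The $k$-Steiner ratio in graphs. *SIAM J. Comput.*, **26**, 857–869.
- Chor,B. and Tuller,T. (2005a) Maximum likelihood of evolutionary trees is hard. In *Proceedings of RECOMB 2005*. Journal version: Finding a maximum likelihood tree is hard. *J. ACM*, **53** (2006), 722–744.
- Chor,B. and Tuller,T. (2005b) Maximum likelihood of evolutionary trees: hardness and approximation. *Bioinformatics*, **21** (Suppl. 1), i97–i106.
- Day,W., Johnson,D. and Sankoff,D. (1986) The computational complexity of inferring rooted phylogenies by parsimony. *Math. Biosci.*, **81**, 33–42.
- Evans,W., Kenyon,C., Peres,Y. and Schulman,L.J. (2000) Broadcasting on trees and the Ising model. *Ann. Appl. Probab.*, **10**, 410–433.
- Felsenstein,J. (1981) Evolutionary trees from DNA sequences: a maximum likelihood approach. *J. Mol. Evol.*, **17**, 368–376.
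- Fitch,W.M. (1971) Toward defining the course of evolution: minimum change for a specific tree topology. *Syst. Zool.*, **20**, 406–416.
- Foroughmand-Araabi,M.-H. and Goliaei,S. (2026) Small maximum likelihood on fixed Cavender–Farris–Neyman trees: an approximation scheme and limits to fully polynomial approximation. arXiv:2611.15784.
- Hartigan,J.A. (1973) Minimum mutation fits to a given tree. *Biometrics*, **29**, 53–65.
- Jukes,T.H. and Cantor,C.R. (1969) Evolution of protein molecules. In Munro,H.N. (ed.), *Mammalian Protein Metabolism*. Academic Press, NY, pp. 21–132.
- Neyman,J. (1971) Molecular studies of evolution: a source of novel statistical problems. In Gupta,S.S. and Yackel,J. (eds), *Statistical Decision Theory and Related Topics*. Academic Press, NY, pp. 1–27.
- Roch,S. (2006) A short proof that phylogenetic tree reconstruction by maximum likelihood is hard. *IEEE/ACM Trans. Comput. Biol. Bioinform.*, **3**, 92–94. arXiv:math/0504378.
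- Tuffley,C. and Steel,M. (1997) Links between maximum likelihood and maximum parsimony under a simple model of site substitution. *Bull. Math. Biol.*, **59**, 581–607.
- van den Berg,J. and Kesten,H. (1985) Inequalities with applications to percolation and reliability. *J. Appl. Probab.*, **22**, 556–569.
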